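# THE NUMBER OF EVALUATIONS NEEDED TO SOLVE CONVEX SEMI-INFINITE SATISFICING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider inequalities which are convex in $n$ box-constrained design variables and Lipschitz continuous, with a known constant, in one index variable. Suppose that some design satisfies them with margin $\gamma$, and that the integral of its reciprocal slack is at most $N$. Checking that design takes $O(N)$ evaluations. We show that finding any feasible design takes $\Omega(nN)$ function and gradient evaluations in the worst case, even with randomization, provided that $N\ge 200n^2$ and $\gamma\le 5^{-n}/N$. We also give randomized finite-termination schemes whose expected number of evaluations is $O(nN)$, up to factors logarithmic in $n$ and in $\log(1/\gamma)$. These factors disappear when $N\ge\max\{n^6,\gamma^{-\alpha}\}$ for a fixed $\alpha>0$. Arithmetic is not counted.

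## KEY WORDS

Semi-infinite inequalities, satisficing problems, finite termination, lower bounds, randomized discretization.

## 1. INTRODUCTION

A design which must meet a specification over a range of times or frequencies has to be both found and verified. After normalization, the task is to produce an $x\in\mathbf X\triangleq[0,1]^n$ for which one can guarantee that

$$\psi(x)\triangleq\max_{y\in\mathbf Y}\phi(x,y)\le0,\qquad \mathbf Y\triangleq[0,1], \tag{1.1}$$

where $\phi(x,\cdot)$ has Lipschitz constant 1. Polak and He [Pol.1] gave schemes which do this finitely, under a regularity hypothesis and when the iterates are bounded. They compared their schemes experimentally by counting function and gradient evaluations. We ask how small this count can be made when $\phi(\cdot,y)$ is convex.

The stopping test in [Pol.1] uses a uniform grid. An adaptive test at a strictly feasible $x$ needs only $O(1+B(x))$ evaluations, where

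$$B(x)\triangleq\int_0^1\frac{dy}{-\phi(x,y)}. \tag{1.2}$$

The difference can be exponential: for $\phi=-\gamma-y/3$, the uniform test needs $1/(2\gamma)$ points, while $B=3\ln(1+1/(3\gamma))$. Since any feasible design is acceptable, the natural standard of comparison is the design which is cheapest to verify.

Let $\mathrm{NE}(n,N,\gamma)$ be the optimal worst-case expected number of evaluations for convex problems with $\phi\le1$ which have a design $x^*$ with $\psi(x^*)\le-\gamma$ and $B(x^*)\le N$. Put $D\triangleq\lceil\log_2(4/\gamma)\rceil$. We prove that

$$\mathrm{NE}\le C\,nN\ln(nD)\ln(2+nD/N)\quad\text{in all cases}, \tag{1.3a}$$

$$\mathrm{NE}\le C_\alpha\, nN\quad\text{if } N\ge\max\{n^6,\gamma^{-\alpha}\}, \tag{1.3b}$$

$$\mathrm{NE}\ge c\,nN\quad\text{if } N\ge200n^2\text{ and }\gamma\le5^{-n}/N. \tag{1.3c}$$

Here and below, $c$ and $C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. In particular, for $N=\gamma^{-\alpha}$ with $0<\alpha<1$ and $\gamma$ small enough, solving the problem costs $\Theta(n)$ verifications. By comparison, the center of gravity method (see [Nem.1]) with one verification per cut gives $O(nND)$. That estimate is at least $n^2N$ in the range (1.3c), and can be as large as $nN^2$.

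Integrals such as (1.2) are known to govern the certified maximization of a single Lipschitz function [Han.1, Bac.1]; see [Bar.1] for a related analysis of curves. No design is chosen in those problems. For semi-infinite problems, there are feasible-point and finitely terminating methods [Flo.1, Sch.1], convergence rates for discretization under a computing budget [Roy.1], and iteration bounds given an oracle for the inner maximization [Ous.1]. We know of no earlier bound on the total number of evaluations in terms of the cheapest verifiable design.

The closest results concern $m$ ordinary inequalities. Clarkson [Cla.1] showed that random sampling reduces the expected number of passes through the constraints to $O(n)$. Our schemes borrow this use of sampling and of Helly-type theorems, as well as the move-to-front idea of [Wel.1] and the weighted majority argument of [Lit.1]. The new difficulty is that the right grid depends on the unknown design. Carmon et al. [Car.1] obtained lower bounds by placing the links of a chain at random indices, in a dimension much larger than the length of the chain. We use the same placement, with a different chain which has one link per variable.

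## 2. THE MODEL AND BASIC ESTIMATES

**Assumption 2.1:** Each $\phi(\cdot,y)$ is finite and convex on a neighborhood of $\mathbf X$, and $|\phi(x,y)-\phi(x,y')|\le|y-y'|$ for $x\in\mathbf X$ and $y,y'\in\mathbf Y$. ■

An *evaluation* at $(x,y)\in\mathbf X\times\mathbf Y$ returns $\phi(x,y)$ and a subgradient with respect to $x$. All other computations, including centroids and random sampling, are exact and free. A method is *sound* if, for every $\phi$ satisfying Assumption 2.1 and every outcome of its random choices, it stops only at a solution of (1.1).

We write $s\triangleq-\phi$ for the slack. For $N\ge1$ and $0<\gamma\le1/2$, the class $\mathbf P(n,N,\gamma)$ consists of the functions satisfying Assumption 2.1, with $\phi\le1$ on $\mathbf X\times\mathbf Y$, for which some $x^*\in\mathbf X$ has

$$s^*(y)\triangleq s(x^*,y)\ge\gamma\ \text{ for all }y,\qquad B(x^*)\le N. \tag{2.1}$$

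We define $\mathrm{NE}(n,N,\gamma)$ as the infimum, over sound methods, of the worst expected number of evaluations needed to stop on this class.

If $\mu=\min s^*$, then $\ln(1+1/(2\mu))\le B(x^*)\le1/\mu$. We therefore lose nothing by assuming throughout that

$$\tfrac12e^{-N}\le\gamma\le1/N,\qquad\text{so that}\qquad 3\le D\le6N. \tag{2.2}$$

A *cell* is a closed dyadic subinterval $I$ of $\mathbf Y$, with length $|I|$ and midpoint $c_I$.

**Lemma 2.1:** Let $f$ be positive and continuous on $\mathbf Y$, and let $\kappa>0$. At most $2\kappa\int_0^1dy/f(y)$ cells $I$ satisfy $f<\kappa|I|$ throughout $I$.

**Proof:** Their number is $\int_0^1\sum_{I\ni y}|I|^{-1}dy$, where the sum is over these cells. For almost every $y$, its terms are distinct powers of two smaller than $\kappa/f(y)$. ■

The next result, a version of the estimates in [Han.1, Bac.1], justifies regarding $B(x)$ as the cost of verification.

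**Proposition 2.1:** (i) If $\psi(x)<0$, then feasibility of $x$ can be verified with at most $1+4B(x)$ evaluations.

(ii) If $\phi$ has Lipschitz constant $1/3$ in $y$, then a sound method which stops at $x$ has made at least $B(x)/9$ evaluations.

**Proof:** (i) Starting from $\mathbf Y$, bisect each cell with $s(x,c_I)<|I|/2$. The remaining cells have nonnegative slack, and Lemma 2.1 with $\kappa=1$ counts the bisections.

(ii) Let $y_1,\dots,y_q$ be the index points used. The function $\phi+\frac23\min_j|y-y_j|$ satisfies Assumption 2.1 and gives the same replies, so $x$ is feasible for it too. Hence $|y-y_j|\le\frac32s(x,y)$ when $y_j$ is nearest to $y$. It follows that $\frac23s(x,y_j)\le s(x,y)\le2s(x,y_j)$ and $|y-y_j|\le3s(x,y_j)$. The points nearest to $y_j$ thus contribute at most 9 to $B(x)$. ■

Now fix $\phi\in\mathbf P(n,N,\gamma)$ and $x^*$ as in (2.1). For finite $\mathbf Z\subset\mathbf Y$, define the compact convex sets

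$$G\triangleq\{x\in\mathbf X\mid s(x,y)\ge s^*(y)/2\text{ for all }y\in\mathbf Y\}, \tag{2.3a}$$

$$Q(\mathbf Z)\triangleq\{x\in\mathbf X\mid s(x,y)\ge0\text{ for all }y\in\mathbf Z\}. \tag{2.3b}$$

For a compact convex $K$ with $G\subset K\subset\mathbf X$, put $V(K)\triangleq\ln(\operatorname{vol}K/\operatorname{vol}G)$.

We will use the quantitative Helly theorem of Naszódi [Nas.1]: a finite family of convex bodies in $\mathbb R^n$ whose intersection has volume $v>0$ contains at most $2n$ members whose intersection has volume at most $(Cn)^{2n}v$.

**Lemma 2.2:** (i) $V(\mathbf X)\le nD$.

(ii) For every integer $k\ge1$, there is a $\mathbf Z$ with $|\mathbf Z|\le k$ and $V(Q(\mathbf Z))\le n\ln8+nN/k$.

(iii) There is a $\mathbf Z$ with $|\mathbf Z|\le2n$ and $V(Q(\mathbf Z))\le Cn\ln(2n)$.

**Proof:** Suppose that $\lambda\ge1$ and that $s(x,\cdot)\ge-\lambda s^*$ for all $x$ in a convex set $Q\subset\mathbf X$. By concavity of $s(\cdot,y)$, the set $x^*+(Q-x^*)/(4\lambda)$ lies in $G$. Hence

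$$\operatorname{vol}Q\le(4\lambda)^n\operatorname{vol}G. \tag{2.4}$$

Taking $Q=\mathbf X$ and $\lambda=1/\gamma$ proves (i).

For (ii), let $\lambda=2e^{N/k}$. Successively choose $y_j$ to minimize $s^*$ over the compact set

$$\{y\in\mathbf Y\mid |y-y_i|\ge\lambda s^*(y)\text{ for all }i<j\},$$

for as long as this set is nonempty. The values $s_j=s^*(y_j)$ are nondecreasing.

Suppose that $k+1$ points are obtained. For $i<j$ we have $1\ge|y_i-y_j|\ge\lambda s_j\ge\lambda s_i$. The intervals with centers $y_j$ and radii $\lambda s_j/2$ therefore do not overlap, and one half of each lies in $\mathbf Y$. Consequently,

$$N\ge\sum_{j=1}^{k+1}\int_0^{\lambda s_j/2}\frac{dt}{s_j+t}=(k+1)\ln(1+\lambda/2)>N,$$

a contradiction. The construction thus ends with a set $\mathbf Z$ of at most $k$ points, and every $y$ is within $\lambda s^*(y)$ of $\mathbf Z$. Hence (2.4) applies to $Q(\mathbf Z)$, which proves (ii).

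For (iii), take $k=\lceil N\rceil$ in (ii) and apply Naszódi's theorem to the sets $Q(\{y\})$, $y\in\mathbf Z$. ■

Put $h_I\triangleq\max\{|I|,\gamma/4\}$. A cell $I$ *passes* at $x$ if $s(x,c_I)\ge h_I$, and *fails* otherwise. This test takes one evaluation, and

$$I\text{ passes at }x\quad\Longrightarrow\quad s(x,y)\ge\gamma/8\ \text{ for all }y\in I. \tag{2.5}$$

Call $I$ *small* if $|I|\le\gamma/4$, and *critical* if $s^*(c_I)<4h_I$. Small cells are not critical. On a critical cell $s^*<\frac92|I|$, so by Lemma 2.1 there are at most $9N$ critical cells.

If $I$ fails at $x_0$ and the evaluation returns the subgradient $\xi$, we define the *penalty*

$$\ell(x)\triangleq\max\Big\{0,\ 2+\frac{\phi(x_0,c_I)+\langle\xi,x-x_0\rangle}{h_I}\Big\}. \tag{2.6}$$

This function is convex, and it exceeds 1 wherever $\langle\xi,x-x_0\rangle\ge0$. By the subgradient inequality, $\ell\le2$ on $G$, and $\ell=0$ on $G$ unless $I$ is critical.

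Given a convex body $K$ and a continuous convex $F\ge0$, let $z(K,F)$ and $\Sigma$ be the mean and covariance of the probability density on $K$ proportional to $e^{-F}$. Put

$$\mathcal E(K,F)\triangleq\{z(K,F)+\Sigma^{1/2}v\mid\|v\|\le1/10\}.$$

We recall three facts [Lov.1, Section 5]. Marginals of a log-concave density are log-concave. A real log-concave variable is at least its mean with probability at least $1/e$. If its variance is 1, then its density is at most 1.

It follows that every closed half-space which meets $\mathcal E(K,F)$ has probability at least $1/e-1/10>1/4$. In particular, $\mathcal E(K,F)\subset K$.

**Lemma 2.3:** (i) Let $G\subset K\subset\mathbf X$, $F_0=0$ and $F_j=F_{j-1}+\eta_j\ell_j$ for $j=1,\dots,k$. Suppose that $0<\eta_j\le1$ and that $\ell_j$ is the penalty of a cell $I_j$ which fails at a point of $\mathcal E(K,F_{j-1})$. Then

$$\sum_j\eta_j\le8V(K)+16\sum_{j:\ I_j\text{ critical}}\eta_j. \tag{2.7a}$$

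(ii) For every continuous convex $F\ge0$ and every $A\ge1$,

$$\operatorname{vol}\{x\in K\mid F(x)\le A\}\le2e\,(A\sqrt{200n})^n\operatorname{vol}\mathcal E(K,F). \tag{2.7b}$$

**Proof:** (i) Let $W_j=\int_Ke^{-F_j}$. Since $\ell_j\ge1$ on a set of probability at least $1/4$,

$$W_j\le\big(1-\tfrac14(1-e^{-\eta_j})\big)W_{j-1}\le e^{-\eta_j/8}W_{j-1}.$$

On $G$, the function $F_k$ is at most twice the last sum in (2.7a). Comparing $W_k\ge\int_Ge^{-F_k}$ with $W_0=\operatorname{vol}K$ gives (2.7a).

(ii) Let $W=\int_Ke^{-F}$ and $f=\min_KF$. Contract the sublevel set by the factor $1/A$ towards a minimizer of $F$. On the image, $F\le f+1$, so the sublevel set has volume at most $A^ne^{f+1}W$. By Markov's inequality, at least half of the probability lies in the set where $\|\Sigma^{-1/2}(x-z(K,F))\|^2\le2n$. Hence $W\le2e^{-f}(200n)^{n/2}\operatorname{vol}\mathcal E(K,F)$. ■

## 3. THE MASTER ALGORITHMS

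The first algorithm shrinks a body containing $G$ before attempting any verification. During this stage it tests single cells at random, favoring those created recently. Put

$$L\triangleq\ln(nD),\qquad\eta\triangleq\min\{1,nD/N\},\qquad M\triangleq\lfloor305nD/\eta\rfloor,$$

$$\Lambda\triangleq\sum_{r=1}^M\frac1{r+1/\eta}\le\ln(1+305nD)\le CL. \tag{3.1}$$

The scheme below keeps a list of cells. Each entry is live or dead, and dead entries keep their places. The live entries always partition $\mathbf Y$. The *rank* of an entry is its position counted from the end, the last entry having rank 1.

**Reduction Scheme 3.1:**

*Data:* A convex body $K\subset\mathbf X$.

*Step 0:* Set $F=0$, and start the list with the live entry $\mathbf Y$.

*Step 1:* For $t=1,\dots,\lceil40000\Lambda nN\rceil$, do the following.

(a) Draw $x_t$ uniformly from $\mathcal E_t\triangleq\mathcal E(K,F)$. Independently, draw $r\in\{1,\dots,M\}$ with probability $1/(\Lambda(r+1/\eta))$.

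(b) If there is a live entry of rank $r$, test its cell $I$ at $x_t$.

(c) If $I$ fails, with penalty $\ell$, kill the entry. If $I$ is not small, append its two halves and add $\eta\ell$ to $F$. If $I$ is small, append $I$ again and add $\ell$ to $F$.

*Step 2:* Return $K'=\{x\in K\mid F(x)\le18\eta N\}$. ■

**Lemma 3.1:** There is an absolute constant $c_1$ such that the following holds. Let $\phi\in\mathbf P(n,N,\gamma)$, $G\subset K$ and $V=V(K)$. Then $G\subset K'\subset K$, and with probability at least $3/4$,

$$V(K')\le\begin{cases}V/4+c_1nL,&V>N,\\ c_1nL,&V\le N.\end{cases} \tag{3.2}$$

**Proof:** A critical cell is bisected when it fails, so it contributes at most one penalty. Hence $F\le18\eta N$ on $G$, and $G\subset K'$.

By (2.7a), the coefficients of all the penalties sum to at most

$$S\triangleq8V+144\eta N\le152nD.$$

There are therefore at most $S/\eta$ failures, of which at most $S$ involve small cells. The list never has more than $1+2S/\eta$ entries, so no rank exceeds $M$.

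First we show that, for each fixed $y\in\mathbf Y$,

$$\mathbb E\,\#\{t\mid s(x_t,y)<0\}\le462\Lambda\max\{V,N\}. \tag{3.3}$$

Track a live entry containing $y$: whenever it is killed, pass to a replacement containing $y$. Let $\rho_t$ be the rank of the tracked entry at the start of iteration $t$. When that entry is killed, its replacement lies at least $\rho_t$ places further along the list. The ranks at these times therefore sum to at most $2S/\eta$. The tracked entry is killed at most $D$ times before its cell becomes small, and at most $S$ times afterwards. Consequently,

$$\sum_{t:\text{ tracked entry killed}}\Big(\rho_t+\frac1\eta\Big)\le\frac{3S+D}{\eta}=\frac{24V}\eta+432N+\frac D\eta\le462\max\{V,N\}. \tag{3.4}$$

Here we used $V/\eta\le\max\{V,N\}$, which follows from $V\le nD$, and $D/\eta\le6N$.

Condition on the past and on $x_t$. If $s(x_t,y)<0$, then the tracked cell fails at $x_t$, by (2.5). It is then killed with probability $1/(\Lambda(\rho_t+1/\eta))$, so iteration $t$ contributes $1/\Lambda$ in conditional expectation to the left side of (3.4). This proves (3.3).

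Next we choose a set $\mathbf Z$ from Lemma 2.2. If $V\le N$, we use part (iii). If $V>N$, we use part (ii) with $k=\lceil4nN/V\rceil$, and then $k\le10nN/V$ because $V\le6nN$. In both cases $\mathbf Z$ is fixed before the scheme starts, and $|\mathbf Z|\max\{V,N\}\le10nN$.

Call iteration $t$ *wide* if $\operatorname{vol}\mathcal E_t>2\operatorname{vol}Q(\mathbf Z)$. In a wide iteration, $x_t\notin Q(\mathbf Z)$ with conditional probability at least $1/2$. Summing (3.3) over $\mathbf Z$ shows that the expected number of wide iterations is at most $9240\Lambda nN$. By Markov's inequality, with probability at least $3/4$ some iteration is not wide.

Apply (2.7b) at such an iteration, with $A=18\eta N\in[1,18nD]$. Since $F$ only increases afterwards,

$$\operatorname{vol}K'\le4e\,(18nD\sqrt{200n})^n\operatorname{vol}Q(\mathbf Z).$$

Taking logarithms and using Lemma 2.2 gives (3.2). ■

A *tree* is a finite family of cells obtained from $\{\mathbf Y\}$ by repeatedly adding both halves of a leaf. To *sweep* a tree at $x$ is to test $\mathbf Y$ and, whenever a tested cell other than a leaf fails, to test its two halves. A sweep with $f$ failures makes at most $1+2f$ evaluations.

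**Master Algorithm 3.1:**

*Data:* $n,N,\gamma$, and $J=\lceil\log_2(2+nD/N)\rceil+4$.

*Step 0:* Set $K=\mathbf X$. If $K$ ever has zero volume below, go to Step 3.

*Step 1:* Replace $K$ by the output of Reduction Scheme 3.1, $J+1$ times in succession.

*Step 2:* Repeat the following $\lceil96c_1nL\rceil+1$ times. At the centroid $z$ of $K$, sweep the tree of all cells of length at least $2^{-D}$, until one of three cases occurs.

(a) A small cell fails, with penalty $\ell$. Replace $K$ by $K\cap\{\ell=0\}$.

(b) More than $18N$ cells have failed in this sweep. Replace $K$ by its subset on which their penalties sum to at most $18N$.

(c) The sweep ends without (a) or (b). Stop and return $z$.

*Step 3:* Go to Step 0. ■

**Theorem 3.1:** Master Algorithm 3.1 is sound. On $\mathbf P(n,N,\gamma)$, its expected number of evaluations is at most $CnN\ln(nD)\ln(2+nD/N)$.

**Proof:** In case (c), the cells which passed cover $\mathbf Y$. Soundness therefore follows from (2.5).

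Now let $\phi\in\mathbf P(n,N,\gamma)$, and let $V_j$ be the value of $V(K)$ after $j$ reductions. Since $V_{j+1}\le V_j$ always, Lemma 3.1 gives $\mathbb EV_{j+1}\le\frac12\mathbb EV_j+c_1nL$. Hence

$$\mathbb EV_J\le2^{-J}nD+2c_1nL\le N/16+2c_1nL.$$

Thus $V_J\le\max\{N,32c_1nL\}$ with probability at least $7/8$. Applying Lemma 3.1 once more if $V_J\le N$, we obtain $V_{J+1}\le32c_1nL$ with probability at least $5/8$.

In cases (a) and (b), the new set is closed and convex, contains $G$, and excludes $z$. Its volume is therefore at most $(1-1/e)\operatorname{vol}K$. These cases can occur at most $3V_{J+1}$ times. So each run from Step 0 stops with probability at least $5/8$.

A run makes $O(JnNL)$ evaluations in Step 1 and $O(nNL)$ in Step 2. The runs are independent, and the result follows. ■

The parameters need not be known in advance.

**Corollary 3.1:** There is a sound method, given only $n$, with the following property. Suppose that Assumption 2.1 holds, that $\phi\le1$, and that a strictly feasible design exists. Let $N^*=\max\{1,\inf B(x)\}$, the infimum being over such designs. Then the expected number of evaluations is at most $CnN^*\ln(2nN^*)\ln(2n)$.

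**Proof:** Make one run for each of $N=1,2,4,\dots$, with $\gamma=e^{-N}/2$. As $D\le6N$, a run costs at most $CnN\ln(2nN)\ln(2n)$. Once $N>N^*$, the problem belongs to $\mathbf P(n,N,\gamma)$, and each run fails with probability at most $3/8$. Since $2\cdot\frac38<1$, summing the expected costs gives the bound. ■

When $N$ is at least a power of $1/\gamma$, the logarithms can be removed. We use Rado's centerpoint theorem [Rad.1]: for any $P$ points of $\mathbb R^n$, there is a point $\bar x$ in their convex hull such that every closed half-space containing $\bar x$ contains at least $P/(n+1)$ of them, counted with multiplicity.

**Master Algorithm 3.2:**

*Data:* $n,N,\gamma$, $\alpha\in(0,1]$, $b=\lceil\frac12\log_2N\rceil$, $\beta=2^b$, $p=\lceil30/\alpha\rceil$, and $P=(n+1)p$.

*Step 0:* Set $\mathbf T=\{\mathbf Y\}$.

*Step 1:* For $i=1,\dots,P$, do the following.

(a) Set $F=0$ and $R=\lceil nD|\mathbf T|/N\rceil$. For $t=1,\dots,R$, test a uniformly random cell of $\mathbf T$ at $z_t=z(\mathbf X,F)$, and add its penalty to $F$ if it fails.

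(b) Choose $t$ uniformly from $\{1,\dots,R\}$, and set $x_i=z_t$.

(c) Sweep $\mathbf T$ at $x_i$. Then add to $\mathbf T$ the first $b$ generations of descendants of each leaf found to fail.

*Step 2:* If $|\mathbf T|<\gamma\beta^p/8$, stop and return a centerpoint $\bar x$ of $x_1,\dots,x_P$. Else, go to Step 0. ■

**Theorem 3.2:** Suppose that $N\ge\max\{n^6,\gamma^{-\alpha}\}$. Then Master Algorithm 3.2 is sound, and on $\mathbf P(n,N,\gamma)$ its expected number of evaluations is at most $C_\alpha nN$.

**Proof:** Suppose that $s(\bar x,y)<0$ for some $y$. By convexity and the centerpoint property, $s(x_i,y)<0$ for at least $p$ indices $i$. Let $U\subset\mathbf Y$ be an interval of length $\gamma/8$ containing $y$. For each such $i$, every cell meeting $U$ fails at $x_i$, by (2.5). The sweep therefore reaches and subdivides every leaf meeting $U$. At the end these leaves have length at most $\beta^{-p}$, so $|\mathbf T|\ge\gamma\beta^p/8$. This proves soundness.

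Now let $\phi\in\mathbf P(n,N,\gamma)$, and condition on the tree at the start of round $i$. In (a), the expected number of draws of critical cells is at most $9NR/|\mathbf T|$. By (2.7a), the expected number of failures is at most $8nD+144NR/|\mathbf T|$. Since both the cells and the index in (b) are chosen uniformly, the expected number of cells of $\mathbf T$ which fail at $x_i$ is at most

$$\frac{|\mathbf T|}R\Big(8nD+\frac{144NR}{|\mathbf T|}\Big)\le152N. \tag{3.5}$$

Each failing leaf adds fewer than $2\beta$ cells, so $\mathbb E|\mathbf T|\le305\beta NP$ throughout the run.

We have $n+1\le2\beta$, $N\le\beta^2$ and $1/\gamma\le\beta^{2/\alpha}$. Since $\beta\ge2$ and $p\ge30/\alpha$,

$$\frac{32\cdot305\,\beta NP}{\gamma}\le19520\,p\,\beta^{4+2/\alpha}\le19520\,p\,\beta^{p/5}<\beta^p.$$

By Markov's inequality, the test in Step 2 succeeds with probability at least $3/4$.

The expected cost of a run is at most $P(2+304N+305nD\beta P)$. Finally, $n^2\le N^{1/3}$, $\beta\le2N^{1/2}$ and $D\le3+\alpha^{-1}\log_2N\le C_\alpha N^{1/6}$. This cost is therefore at most $C_\alpha nN$, and repetition multiplies it by at most $4/3$. ■

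## 4. THE LOWER BOUND

In the following problems, $n$ constraints are hidden in short subintervals of $\mathbf Y$. Each determines one coordinate of the solution, and is invisible until the preceding coordinates are nearly right. The bound applies even to methods which are not sound.

**Theorem 4.1:** Let $N\ge200n^2$ and $\gamma\le5^{-n}/N$. There is a finite family of problems in $\mathbf P(n,N,\gamma)$, twice continuously differentiable in $x$, with the following property. On a uniformly random member, any randomized method which makes at most $nN/40000$ evaluations returns a feasible point with probability at most $(2/3)^n$. Consequently,

$$\mathrm{NE}(n,N,\gamma)\ge nN/120000. \tag{4.1}$$

**Proof:** (a) *Construction.* Let $m=\lfloor N/96\rfloor$, so that $m\ge2n$ and $m-n\ge N/288$. Divide $\mathbf Y$ into $m$ equal *slots*, and put

$$w=\frac1{4m},\qquad\delta=\frac1{48m},\qquad\varepsilon=5^{-n}.$$

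A member of the family is specified by a vertex $\sigma\in\{0,1\}^n$ and distinct slots $a_1,\dots,a_n$, with midpoints $y_1,\dots,y_n$. Define

$$d_i(x)\triangleq\sigma_i+(1-2\sigma_i)x_i,\qquad g_i(x)\triangleq d_i(x)-4\sum_{j<i}d_j(x), \tag{4.2a}$$

$$\phi(x,y)\triangleq\delta\Big[\sum_{i=1}^n\Big(1+g_i(x)-\frac{|y-y_i|}w\Big)_+^3-1-\varepsilon\Big], \tag{4.2b}$$

where $t_+=\max\{t,0\}$. The $g_i$ are affine, so $\phi$ is convex and twice continuously differentiable in $x$.

On $\mathbf X$ we have $d_i(x)=|x_i-\sigma_i|$ and $g_i\le1$. The $i$th term and its $x$-gradient therefore vanish unless $y$ is interior to slot $a_i$. It follows that $\phi\le8\delta\le1$, and that the Lipschitz constant in $y$ is at most $12\delta/w=1$.

At $x=\sigma$ all the $g_i$ vanish. The slack is at least $\delta(\varepsilon+|y-y_i|/w)$ within distance $w$ of $y_i$, and at least $\delta$ elsewhere. Thus $\psi(\sigma)\le-\delta\varepsilon\le-\gamma$, and

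$$B(\sigma)\le48m+24n\ln(1+5^n)\le48m+44n^2\le N.$$

Hence $\phi\in\mathbf P(n,N,\gamma)$.

(b) *What a solution and an evaluation reveal.* Let $u(x)$ be the vertex obtained by rounding each coordinate of $x$, with ties rounded up. If $x$ is feasible, then setting $y=y_i$ gives $g_i(x)\le\varepsilon$ for every $i$. By induction, $d_i(x)\le5^{i-1}\varepsilon\le1/5$. Therefore

$$\psi(x)\le0\quad\Longrightarrow\quad u(x)=\sigma. \tag{4.3}$$

Say that an evaluation at $(x,y)$ *meets* $i$ if $y$ is interior to slot $a_i$ and $u_j(x)=\sigma_j$ for all $j<i$. It can meet at most one index. If $u_j(x)\ne\sigma_j$ for some $j<i$, then $g_i(x)\le-1$, so the $i$th term and its gradient vanish. An evaluation which meets no index thus returns the value $-\delta(1+\varepsilon)$ and the gradient 0. If it meets $i$, the reply is determined by $x,y,i$ and $\sigma_1,\dots,\sigma_i$.

(c) *Counting the successes.* Fix a deterministic method which makes at most $q$ evaluations. Call an evaluation a *record* if it meets an index larger than all those met before. To a problem on which there are $k$ records, assign the code consisting of

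- the $k$ times at which records occur;
- the indices $i_1<\dots<i_k$ which they meet;
- the bits $\sigma_{i_1},\dots,\sigma_{i_k}$;
- the slots of the other $n-k$ indices.

We claim that the code determines the whole run. Put $i_0=0$. Suppose that the run has been reconstructed up to a time by which $l$ records have occurred, and that $\sigma_j$ and $a_j$ are known for $j\le i_l$. The next query $(x,y)$ is then known.

If this query is not a record, it can meet only an index at most $i_l$. We can decide whether it does, and compute the reply. If it is a record, then $y$ identifies $a_{i_{l+1}}$, and $u(x)$ gives $\sigma_j$ for all $j<i_{l+1}$. The code supplies $\sigma_{i_{l+1}}$ and the intervening slots, so again we can compute the reply. This proves the claim.

The code thus determines all the slots and the output. If the output is feasible, then by (4.3) the code also determines $\sigma$. Hence distinct problems on which the method succeeds have distinct codes.

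Write $(m)_j=m(m-1)\cdots(m-j+1)$. There are $2^n(m)_n$ problems, and at most $\binom qk\binom nk2^k(m)_{n-k}$ codes with $k$ records. Since $(m)_n\ge(m)_{n-k}(m-n)^k$, the probability of success is at most

$$2^{-n}\sum_{k\ge0}\frac1{(k!)^2}\Big(\frac{2qn}{m-n}\Big)^k\le2^{-n}\exp\Big(2\sqrt{\frac{2qn}{m-n}}\Big). \tag{4.4}$$

For $q\le nN/40000$, this is at most $2^{-n}e^{0.24n}\le(2/3)^n$. Conditioning on the random choices extends the bound to randomized methods. A sound method therefore fails to stop within $nN/40000$ evaluations with probability at least $1/3$, which gives (4.1). ■

Being convex, sufficiently smooth and strictly feasible, the problems (4.2b) satisfy the smoothness and regularity hypotheses of [Pol.1]. If $y$ is restricted to the slot midpoints, (4.4) also shows that $m\ge2n$ ordinary smooth convex inequalities require $\Omega(nm)$ evaluations. In this model, then, the $O(n)$ passes of Clarkson's approach cannot be improved in order.

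**Remark 4.1:** If nonsmooth functions are admitted, evaluations outside $\mathbf X$ do not help. Let $\Pi$ be the projection onto $\mathbf X$ and let $\omega(x)=4\|x-\Pi x\|_1$. Replace the sum in (4.2b) by the cube of

$$\max\Big\{\omega(x),\ \max_i\big(1+g_i(x)-|y-y_i|/w\big)\Big\}.$$

The resulting function is convex in $x$ and unchanged on $\mathbf X$. Since $g_i(x)\le g_i(\Pi x)+\omega(x)$, the $i$th expression exceeds $\omega(x)$ only if $(\Pi x,y)$ meets $i$. With ties resolved in favor of $\omega$, parts (b) and (c) apply on all of $\mathbb R^n$, except that an evaluation meeting no index now returns a known function of $x$. ■

Theorems 3.2 and 4.1 combine as follows.

**Corollary 4.1:** Let $0<\alpha<1$. For every $n$ and all $\gamma$ below a threshold depending on $n$ and $\alpha$,

$$c\,n\gamma^{-\alpha}\le\mathrm{NE}(n,\gamma^{-\alpha},\gamma)\le C_\alpha\,n\gamma^{-\alpha}.$$ ■

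## 5. CONCLUSION

For convex problems on a box with one index variable, finite termination can be achieved with an expected number of evaluations nearly linear in the least value of the verification integral (1.2). A uniform stopping grid can be exponentially more expensive. For $N\ge200n^2$ and $\gamma\le5^{-n}/N$, an additional factor of order $n$ is necessary. It is also sufficient, up to the logarithmic factors in (1.3a), and up to a constant depending on $\alpha$ in the range (1.3b).

We have not determined the optimal count outside the range of Theorem 4.1, whether the factors in (1.3a) are ever needed, or whether deterministic methods can attain the same bounds. Our algorithms use exact moments of log-concave densities, and we make no claim about their practical speed.
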